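# MULTIPLIER RULES FOR TWO-PHASE SHAPE AND TOPOLOGY OPTIMIZATION UNDER A CONE CONSTRAINT AND A POINTWISE GRADIENT CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Amstutz and Ciligot-Travain are extended to cone constraints that include a pointwise bound on the gradient of the state, such as a stress bound, imposed also where the topology is modified. A constraint of this kind is in general discontinuous under nucleation. We assume that the state solves a Dirichlet problem for an elliptic system with two nondegenerate phases, that the data and the optimal interface are smooth, and that the other functionals have additive first order expansions. For conduction with a gradient or flux bound and integral functionals of the state, the topological condition is explicit wherever the multiplier is regular, in particular off the active set. There, in its normal form, it excludes all first order descent. An example shows that the classical inequality for balls can fail at a global minimizer.

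**Key words.** topology optimization, topological derivative, stress constraint, Lagrange multiplier, thin inclusion

**AMS subject classifications.** 49K20, 49Q10, 35J57, 74P15

## 1. Introduction.

The topological derivative [17] measures the response of a shape functional to the nucleation of a small inclusion. Together with the shape derivative, it gives necessary conditions for optimal design problems without relaxation [18]. Amstutz and Ciligot-Travain [2, Theorem 3.2] proved the corresponding multiplier rule for a constraint $G(\Omega)\in-K$, where $K$ is a convex cone with nonempty interior. Their hypothesis is an additive first order expansion of $G$ in the topology for which $K$ has interior points. Later work includes multiplier rules based on implicit parametrizations [20], expansions of second order with several holes [19], and a maximum principle for rough coefficients without state constraints [21]. The last of these continues work of Raitums and the Weierstrass tests described in [8].

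Pointwise bounds on the gradient or the stress are not covered by this theory. The positive cone has interior points in $L^\infty$, but not in $L^p$ for $p<\infty$. In $L^\infty$, a small ball changes the gradient by an amount that does not tend to zero with its radius. Such bounds have therefore been treated by penalization [1, 3], or by homogenization and relaxation [4, 11, 14]. Measure multipliers are known when the control is a source term [7]. We are not aware of a multiplier rule with topology perturbations for the design problem itself.

We prove such a rule for two-phase elliptic systems, including linear elasticity, in every dimension $d\ge2$, at designs with a smooth interface. The problem has a cone constraint as in [2] and, in addition, a pointwise constraint on the gradient throughout the design region. No expansion is assumed for the latter, and nothing is assumed about its active set. A single set of multipliers serves for shape perturbations, for all inclusions whose field concentration stays strictly within the bound, and for thin layers, which may cross the active set. Without the pointwise constraint we recover [2, Theorem 3.2]. The main difficulty is convexity. Layers of different orientations cannot simply be superposed, because their crossings create corners. We interleave them instead, with local proportions chosen so that the constraint does not increase.

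Our analytic tool is the estimate of Li and Vogelius [13] and Li and Nirenberg [12] for nearly touching interfaces. Expansions away from a thin inclusion are known [5] and have been used in topology optimization [9]; here we need the gradient up to and inside the layer. The treatment of small inclusions follows the usual rescaling argument (see [21]), and the converse in section 4 uses the compactness method of Capdeboscq and Vogelius [6].

Section 2 contains a separation lemma, and section 3 the main theorem. Section 4 gives the explicit condition for conduction and its converse. Section 5 shows that the inequality of [2] cannot be kept unchanged. Section 6 treats a von Mises constraint.

## 2. An abstract result.

Throughout, $Y$ is a complete Hausdorff locally convex space, $K\subset Y$ is a closed convex cone with nonempty interior, and $K^+$ is its positive polar cone. Let $G_0\in-K$, and let $\mathcal A$ be a compact metric space, possibly empty. A triple $(\delta J,\delta G,h)\in\mathbb R\times Y\times C(\mathcal A)$ is called *interior* if
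$$G_0+\delta G\in-\operatorname{Int}K\qquad\text{and}\qquad h<0\ \text{ on }\mathcal A .$$
It is called *improving* if, in addition, $\delta J<0$. The improving triples form an open set, which is stable under decreasing $h$. The following standard argument is the one used in [2].

LEMMA 2.1. *Let $\mathcal C\ni0$ be a convex cone of triples, none of which is improving. Then there exist $\gamma\ge0$, $\mu\in K^+$, and a nonnegative Radon measure $\lambda$ on $\mathcal A$, not all zero, such that $\langle\mu,G_0\rangle=0$ and*
$$\gamma\,\delta J+\langle\mu,\delta G\rangle+\int h\,d\lambda\ge0\qquad\forall(\delta J,\delta G,h)\in\mathcal C.\tag{2.1}$$
*If $\mathcal C$ contains an interior triple, then $\gamma>0$.*

*Proof.* The convex set $(0,G_0,0)+\mathcal C$ misses the nonempty open convex cone $\mathcal N=(-\infty,0)\times(-\operatorname{Int}K)\times\{h<0\}$. By the Hahn–Banach theorem, some continuous linear form $(\gamma,\mu,\lambda)$ is nonnegative on the first set and negative on $\mathcal N$. Negativity on $\mathcal N$ gives the signs of the multipliers. Since $0\in\mathcal C$, we have $\langle\mu,G_0\rangle\ge0$. Hence $\langle\mu,G_0\rangle=0$, and (2.1) follows. If $\gamma=0$ and $(\delta J,\delta G,h)\in\mathcal C$ is interior, then $(-1,G_0+\delta G,h)\in\mathcal N$ contradicts (2.1). ∎

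## 3. Application to shape and topology optimization.

### 3.1. Problem statement.

Let $D\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain; smooth always means $C^\infty$. Let $\mathbb M=\mathbb R^{N\times d}$, with the Euclidean product denoted by a dot. The phases are two symmetric linear maps $\alpha^\pm$ of $\mathbb M$. Either both are positive definite, or $N=d$ and both are elasticity tensors, that is, positive definite on symmetric matrices and zero on antisymmetric ones. We are also given $g^\pm\in C^1(\overline D\times\mathbb M)$ and smooth $f,u_0:\overline D\to\mathbb R^N$.

Let $\mathscr E$ be the class of measurable subsets of $D$, identified up to null sets. For $\Omega'\in\mathscr E$, let $(\alpha_{\Omega'},g_{\Omega'})$ equal $(\alpha^+,g^+)$ in $\Omega'$ and $(\alpha^-,g^-)$ elsewhere. The state $u_{\Omega'}\in u_0+H^1_0(D)^N$ solves $-\operatorname{div}(\alpha_{\Omega'}\nabla u_{\Omega'})=f$. Given $J:\mathscr E\to\mathbb R$ and $G:\mathscr E\to Y$, we study
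$$(\mathscr P)\qquad\min J(\Omega')\quad\text{subject to}\quad G(\Omega')\in-K,\qquad g_{\Omega'}(x,\nabla u_{\Omega'}(x))\le0\ \text{ a.e. in }D.$$
The two constraints together form a cone constraint in $Y\times L^\infty(D)$.

We fix a feasible open set $\Omega$. We assume that $\Gamma=\partial\Omega\cap D$ is a compact smooth hypersurface, possibly empty, with $\Omega$ on one side. Put $U=D\setminus\Gamma$. At a point of $U$, the pair $(a,g_a)$ refers to the phase which is present and $(b,g_b)$ to the other one. We write
$$u=u_\Omega,\qquad e=\nabla u,\qquad X(x)=\partial_Pg_a(x,e(x)),$$
where $P$ denotes the matrix variable. The state $u$ is smooth up to the boundary in each phase. Hence $e$ and $X$ are continuous on the disjoint union $D^*$ of the closures of the two phases. The *active set* is the compact set
$$\mathcal A=\{x\in D^*:\ g_a(x,e(x))=0\}.$$

### 3.2. Shape and topology perturbations.

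We fix a convex cone $\mathcal S\subset C_c^\infty(D,\mathbb R^d)$ containing $0$, open sets $\mathcal T,\mathcal L\subset U$, and a family $\mathcal O$ of nonempty smooth bounded open subsets of $\mathbb R^d$. Three kinds of perturbations are used, each of size $t$.

- *Shape perturbations.* For $V\in\mathcal S$, put $\Phi_t=\mathrm{Id}+tV$.
- *Inclusions.* A pair $(z,\omega)\in\mathcal T\times\mathcal O$ and a weight $\beta>0$ give the set $z+\rho\omega$, where $\rho^d|\omega|=t\beta$.
- *Layers.* Let $0\le\theta\in C_c^\infty(\mathcal L)$, and let $s$ be smooth with $\nabla s\ne0$ near $\operatorname{supp}\theta$. The pair $(s,\theta)$ gives the set $\{0<s<t\theta\}$. Its *carrier* is $\{s=0\}\cap\operatorname{supp}\theta$, and its normal is $n=\nabla s/|\nabla s|$.

We denote by $\delta(s)$ the surface measure on $\{s=0\}$ divided by $|\nabla s|$. Thus $t^{-1}1_{\{0<s<t\theta\}}\rightharpoonup\theta\delta(s)$ as $t\to0$.

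A perturbation $\xi\in Per(\Omega)$ consists of a field $V$, finitely many inclusions $(z_i,\omega_i,\beta_i)$, and finitely many layers $(s_l,\theta_l)$, whose centers and carriers are all pairwise disjoint. If $I_t$ is the union of these inclusions and layers, we set
$$\Omega_t=\Phi_t(\Omega)\,\triangle\,I_t .$$
As in [2], $\Omega$ is *$Per(\Omega)$-optimal* if, for each $\xi$ and all sufficiently small $t$, feasibility of $\Omega_t$ implies $J(\Omega_t)\ge J(\Omega)$. This holds if $\Omega$ is a local minimizer for the distance $|\Omega\triangle\Omega'|$.

We next describe the fields created by the topology perturbations. For an inclusion $(z,\omega)$, let $(\alpha_\omega,g_\omega)$ equal $(b,g_b)$ in $\omega$ and $(a,g_a)$ outside, the phases being those at $z$. Let $\nabla Z\in L^2(\mathbb R^d)$ be the unique gradient such that
$$\operatorname{div}\big(\alpha_\omega(e(z)+\nabla Z)\big)=0\quad\text{in }\mathbb R^d.\tag{3.1}$$
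It is bounded, tends to zero at infinity, and depends linearly on $e(z)$. Let $p(z,\omega)$ be the mean of $e(z)+\nabla Z$ over $\omega$.

For $\alpha\in\{a,b\}$, a unit vector $n$, and $Q\in\mathbb M$, put $\Pi_\alpha(n)Q=\kappa\otimes n$, where $\kappa\in\mathbb R^N$ solves $(\alpha(\kappa\otimes n))n=Qn$. This linear system is positive definite. The field in a layer will be
$$p(x,n)=e-\Pi_b(n)(b-a)e .$$
For both inclusions and layers we write $q=(b-a)p$. For a layer, $(bp-ae)n=0$, and therefore
$$\Pi_a(n)q(x,n)=e-p(x,n).\tag{3.2}$$

By the *conduction model* we mean the case where $N=1$, $\alpha^\pm$ are distinct positive numbers, and $g^\pm(x,P)=m^\pm(x)|P|^2-1$ with $m^\pm\ge0$. We speak of a *gradient bound* if $m^+=m^-$, and of a *flux bound* if $m^+/(\alpha^+)^2=m^-/(\alpha^-)^2$.

An inclusion is *admissible* if
$$\operatorname*{ess\,sup}_{\mathbb R^d}\ g_\omega\big(z,e(z)+\nabla Z\big)<0 .$$
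This condition is open in $z$ and implies $z\notin\mathcal A$. A pair $(s,\theta)$ is *admissible* in each of the following cases:

- (L1) $g_b(x,p(x,n(x)))<0$ on $\operatorname{supp}\theta$;
- (L2) the model is conduction with a gradient bound, and $\nabla s\cdot e=0$ near $\operatorname{supp}\theta$;
- (L3) the model is conduction with a flux bound, and $\nabla s=e$ near $\operatorname{supp}\theta$.

In all three cases $\operatorname{supp}\theta$ may meet $\mathcal A$.

### 3.3. Sensitivity of the functionals.

We assume that, for every $\xi\in Per(\Omega)$,
$$J(\Omega_t)=J(\Omega)+t\Big[J_S(V)+\sum_i\beta_iJ_T(z_i,\omega_i)+\sum_l\int J_L(x,n_l)\,\theta_l\,\delta(s_l)\Big]+o(t),\tag{3.3}$$
and that $G$ has an expansion of the same form in $Y$. Here $J_S,G_S$ are linear, $J_T(\cdot,\omega),G_T(\cdot,\omega)$ are continuous on $\mathcal T$, and $J_L,G_L$ are continuous on $\mathcal L\times\mathbb S^{d-1}$. This is the counterpart of the hypothesis of [2]. It is verified for integral functionals in Corollary 3.5.

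### 3.4. Preliminary lemmas.

Fix $\xi$. For small $t$, the set $\Omega_t$ does not change if $V$ is multiplied by a cutoff equal to $1$ near $\Gamma$, or $\theta_l$ by a cutoff equal to $1$ near its carrier. We may thus assume that $\operatorname{supp}V$, the sets $\operatorname{supp}\theta_l$, and the balls $\overline B(z_i,2r)\subset U$ are pairwise disjoint, with $r$ as small as we wish. Let
$$A_tP=(\det\nabla\Phi_t)\,\big(\alpha(P\nabla\Phi_t^{-1})\big)\nabla\Phi_t^{-T},$$
where $\alpha=b$ in the layers and $\alpha=a$ elsewhere. This is the transported coefficient without the inclusions. It is symmetric and uniformly coercive on $H^1_0$, and $A_0=a$. The letter $c$ denotes constants independent of small $t\ge0$.

We use the following result [12, Theorem 1.1 and Remark 1.2]; see also [10, 13]. Let a cylinder be cut by at most two ordered $C^2$ graphs, which may touch. Let the coefficient $A$ be coercive on $H_0^1$, let $A$ and $R$ be Lipschitz on each part, and suppose that $-\operatorname{div}(A\nabla y)=\operatorname{div}R+k$. Then, in a smaller cylinder, the $C^{0,1/5}$ norm of $\nabla y$ on each part is at most a constant times the sum of $\|y\|_{L^2}$, $\|k\|_{L^\infty}$, and the Lipschitz norms of $R$ on the parts. The constant depends on the cylinders, the coercivity constant, and the norms of $A$ and of the graphs. It does not depend on the distance between the graphs.

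Cover $\overline D$ by finitely many fixed small cylinders. We choose them so that each one, even after doubling, is of one of two types. Either it is centered on a carrier and is cut by the graphs $\{s_l=0\}$ and $\{s_l=t\theta_l\}$, or it avoids the carriers and is cut by at most one graph, belonging to $\Gamma$ or $\partial D$. We call the resulting parts of $D$ *cells*. Let $|\cdot|_{1/5}$ be the largest $C^{0,1/5}$ norm over the cells, and $|\cdot|_1$ the largest Lipschitz norm over the cells of the doubled cylinders.

LEMMA 3.1. (i) *If $y\in H^1_0$ and $-\operatorname{div}(A_t\nabla y)=\operatorname{div}R+k$, then $|\nabla y|_{1/5}\le c(|R|_1+\|k\|_{L^\infty})$.*

(ii) *Let $C\subset U$ be compact. Let $\eta$ vanish near $C$, with $1-\eta\in C_c^\infty(U)$ and $A_t=a$ near $\operatorname{supp}(1-\eta)$. If $y\in H_0^1$ and $-\operatorname{div}(A_t\nabla y)=\operatorname{div}F$, where $F\in L^2$ is supported in $C$, then*
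$$\|y\|_{L^1}+|\nabla(\eta y)|_{1/5}\le c\|F\|_{L^1}.$$

*Proof.* Part (i) follows from the energy estimate, the quoted result, and the classical Schauder estimate at $\partial D$.

For (ii), take $k\in L^\infty$ and let $\psi\in H^1_0$ solve $-\operatorname{div}(A_t\nabla\psi)=k$. By (i),
$$\int y\cdot k=-\int F\cdot\nabla\psi\le c\|F\|_{L^1}\|k\|_{L^\infty}.$$
This bounds $\|y\|_{L^1}$. Near $\operatorname{supp}\nabla\eta$, the function $y$ solves a homogeneous elliptic system with constant coefficients, so its $C^1$ norm there is at most $c\|y\|_{L^1}$. Hence $\|\operatorname{div}(A_t\nabla(\eta y))\|_{L^\infty}\le c\|F\|_{L^1}$, and (i) applies to $\eta y$. ∎

Let $\psi[k]\in H^1_0$ solve $-\operatorname{div}(a\nabla\psi[k])=k$. For an $\mathbb M$-valued measure $F$ with compact support in $U$, we define the solution $w[F]\in L^1$ of $-\operatorname{div}(a\nabla w)=\operatorname{div}F$, $w|_{\partial D}=0$, by
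$$\int w[F]\cdot k=-\int\nabla\psi[k]\cdot dF\qquad\forall k\in L^\infty.\tag{3.4}$$
It exists because, by (i), the solutions for mollifications of $F$ form a Cauchy family in $L^1$. Estimate (ii) passes to the limit. By the Arzelà–Ascoli theorem, weak-$*$ convergence of a sequence of measures supported in $C$ then implies locally uniform convergence of the fields $\nabla w[F]$ on $D^*\setminus C$.

A field $W=(W_{ijl})$ is called *skew* if $W_{ijl}=-W_{ilj}$. We put $(\operatorname{div}W)_{ij}=\sum_l\partial_lW_{ijl}$, so that $\operatorname{div}\operatorname{div}W=0$.

LEMMA 3.2. *Let $s$ and the $\mathbb M$-valued field $Q_0$ be smooth on an open subset of $U$, with $\nabla s\neq0$. Let $\alpha\in\{a,b\}$. There are vector fields $\kappa_1,\kappa_2$, skew fields $W_1,W_2$, and a matrix field $Q_2$, obtained from $Q_0$ by linear differential operators of order at most two, such that $\kappa_1\otimes\nabla s=-\Pi_\alpha(n)Q_0$ and*
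$$S''(s)Q_0+\alpha\nabla\big(S'(s)\kappa_1+S(s)\kappa_2\big)-\operatorname{div}\big(S'(s)W_1+S(s)W_2\big)=S(s)Q_2\tag{3.5}$$
*for every distribution $S$ on $\mathbb R$.*

*Proof.* With $\kappa_1$ as stated, $T=Q_0+\alpha(\kappa_1\otimes\nabla s)$ satisfies $T\nabla s=0$. Set
$$(W_1)_{ijl}=\frac{T_{ij}\partial_ls-T_{il}\partial_js}{|\nabla s|^2},\qquad Q_1=\alpha\nabla\kappa_1-\operatorname{div}W_1 .$$
Since $\sum_l(W_1)_{ijl}\partial_ls=T_{ij}$, the product rule gives
$$S''(s)Q_0+\alpha\nabla(S'(s)\kappa_1)-\operatorname{div}(S'(s)W_1)=S'(s)Q_1 .$$
Repeat the construction with $(Q_1,S)$ in place of $(Q_0,S')$, and add the two identities. ∎

LEMMA 3.3. *Let $s$ be smooth with $\nabla s\ne0$ near a compact set $C\subset U$, and let $Q$ be smooth and supported in $C$. Let $\Theta$ be a $1$-periodic measure on $\mathbb R$ with zero mean and total variation at most $2$ per period, which is smooth off a discrete set. Then, for $0<\varepsilon\le1$,*
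$$\big|\nabla w[\Theta(s/\varepsilon)Q]+\Theta(s/\varepsilon)\,\Pi_a(n)Q\big|\le c\,\varepsilon\|Q\|_{C^3}$$
*on $D^*$, off the singular support of $\Theta(s/\varepsilon)Q$. The constant does not depend on $\Theta$, $Q$, or $\varepsilon$.*

*Proof.* There is a periodic function $S$ with $S''=\Theta(\cdot/\varepsilon)$, $|S'|\le2\varepsilon$, and $|S|\le2\varepsilon^2$. Apply (3.5) with $\alpha=a$ and $Q_0=Q$, and test it with mollifications of $\nabla\psi[k]$. By (3.4),
$$w[\Theta(s/\varepsilon)Q]=S'(s)\kappa_1+S(s)\kappa_2+w[S(s)Q_2].$$
The gradient of the first two terms is $-\Theta(s/\varepsilon)\Pi_a(n)Q+O(\varepsilon\|Q\|_{C^3})$. The Lipschitz norm of $S(s)Q_2$ is $O(\varepsilon\|Q\|_{C^3})$, so Lemma 3.1(i) controls the last term. ∎

### 3.5. Sensitivity of the pointwise constraint.

Let $\hat u_t=u_{\Omega_t}\circ\Phi_t$. The material derivative $\dot u_V\in H^1_0$ is the solution of
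$$-\operatorname{div}(a\nabla\dot u_V)=\operatorname{div}\big((\operatorname{div}V)ae-a(e\nabla V)-(ae)\nabla V^T\big)+(\operatorname{div}V)f+(\nabla f)V.\tag{3.6}$$
We put
$$F_\xi=\sum_i\beta_iq(z_i,\omega_i)\delta_{z_i}+\sum_lq(\cdot,n_l)\theta_l\delta(s_l),\qquad w_\xi=\dot u_V+w[F_\xi].$$

PROPOSITION 3.4. *As $t\to0$, the following statements hold, with remainders uniform in $x$.*

(a) *In the $l$th layer, $\nabla\hat u_t=p(x,n_l)+O(t)$.*

(b) *In $B(z_i,r)$, $\nabla\hat u_t=e(x)+\nabla Z_i((x-z_i)/\rho_i)+o(1)$, where $Z_i$ is given by (3.1).*

(c) *The gradient $\nabla\hat u_t$ is bounded in $L^\infty(D)$. The quotient $(\hat u_t-u)/t$ is bounded in $L^1(D)$ and converges weakly there to $w_\xi$.*

(d) *Outside the layers and the balls $B(z_i,r)$, the field $\nabla w_\xi$ is bounded and $\nabla\hat u_t=e+t\nabla w_\xi+o(t)$ a.e.*

*Proof. Step 1: the layers.* Let $\tilde u_t$ be the transported state without the inclusions. It solves $-\operatorname{div}(A_t\nabla\tilde u_t)=f_t$, where $f_t=(\det\nabla\Phi_t)f\circ\Phi_t$. For each layer, apply Lemma 3.2 with $\alpha=b$ and $Q_0=(b-a)e$, and set
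$$\tau_t=\min(\max(s,0),t\theta),\qquad\varphi_t=\tau_t\kappa_1+\tfrac12\tau_t^2\kappa_2,\qquad W_t=\tau_tW_1+\tfrac12\tau_t^2W_2 .$$
These fields are Lipschitz and supported in $\operatorname{supp}\theta$. We sum $\varphi_t$ and $W_t$ over the layers without changing notation, and define
$$R_t=A_t\nabla(u+\varphi_t)-ae-\operatorname{div}W_t .$$

We claim that $|R_t|_1\le ct$. Outside the sets $\operatorname{supp}\theta_l$ we have $R_t=(A_t-a)e$, for which the claim is clear. Near $\operatorname{supp}\theta$ there are three regions.

- On $\{s<0\}$, $R_t=0$.
- On $\{s>t\theta\}$, we have $\tau_t=t\theta$. Hence $R_t/t$ is the restriction of a field bounded in $C^1$.
- In the layer, (3.5) with $S(s)=s^2/2$ gives $R_t=\frac12\tau_t^2Q_2$, whose Lipschitz norm is $O(t)$.

This proves the claim. The function $\tilde\zeta_t=(\tilde u_t-u-\varphi_t)/t\in H^1_0$ solves
$$-\operatorname{div}(A_t\nabla\tilde\zeta_t)=\operatorname{div}(R_t/t)+(f_t-f)/t .$$
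Lemma 3.1(i) gives $|\nabla\tilde\zeta_t|_{1/5}\le c$.

*Step 2: the inclusions.* Let $H_t$ be their union and $y_t=\hat u_t-\tilde u_t$. The energy estimate gives
$$\|\nabla y_t\|_{L^2}\le c\|\nabla\tilde u_t\|_{L^2(H_t)}\le c\sqrt t .$$
Moreover $-\operatorname{div}(A_t\nabla y_t)=\operatorname{div}F_t$ with $F_t=1_{H_t}(b-a)\nabla\hat u_t$, and $\|F_t\|_{L^1}\le ct$. Choose $\eta$ equal to $0$ near the centers and to $1$ outside the balls $B(z_i,r)$. Lemma 3.1(ii) yields $\|y_t\|_{L^1}+|\nabla(\eta y_t)|_{1/5}\le ct$. With $\zeta_t=\tilde\zeta_t+\eta y_t/t$, we obtain
$$\hat u_t=u+\varphi_t+t\zeta_t\ \text{ outside the balls},\qquad|\nabla\zeta_t|_{1/5}\le c.\tag{3.7}$$
In a layer, $\nabla\varphi_t=\kappa_1\otimes\nabla s+O(t)=p-e+O(t)$. This proves (a).

Fix an inclusion and put $Z_t(\hat x)=y_t(z+\rho\hat x)/\rho$, extended by zero. Then $\nabla Z_t$ is bounded in $L^2(\mathbb R^d)$, and
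$$-\operatorname{div}(\alpha_\omega\nabla Z_t)=\operatorname{div}\big(1_\omega(b-a)\nabla\tilde u_t(z+\rho\,\cdot)\big)\quad\text{in }B(0,2r/\rho).$$
By Step 1 and interior regularity, $\nabla\tilde u_t(z+\rho\,\cdot)\to e(z)$ in $C^1(\overline\omega)$. Uniqueness in (3.1) shows that $\nabla Z_t\rightharpoonup\nabla Z$. The quoted Hölder estimate, applied to $Z_t$ minus a constant, makes the convergence uniform on bounded sets. For large $|\hat x|\le r/\rho$, interior estimates in $B(\hat x,|\hat x|/2)$ give
$$|\nabla Z_t(\hat x)|+|\nabla Z(\hat x)|\le c|\hat x|^{-d/2}.$$
This proves (b), and both bounds in (c) now follow.

*Step 3: the limit.* We have
$$-\operatorname{div}\big(a\nabla(\hat u_t-u)\big)=\operatorname{div}\big((A_t-a)\nabla\hat u_t+F_t\big)+f_t-f .$$
Divide by $t$ and test with $\psi[k]$. On $\operatorname{supp}V$ we have $\nabla\hat u_t=e+O(t)$, so this set contributes the right-hand side of (3.6) in the limit. By (a) and (b), the layers and inclusions contribute $F_\xi$. This proves (c).

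Finally, $\nabla\zeta_t+\nabla\varphi_t/t$ is bounded in $C^{0,1/5}$ on every cell other than a layer. Extend it from that cell to the closed cylinder with bounded Hölder norm. The extensions are relatively compact for uniform convergence. As $t\downarrow0$ the cell is constant or increases to a limit cell. By (c), every limit of the extensions equals $\nabla w_\xi$ on the limit cell, outside the balls. This proves (d). ∎

COROLLARY 3.5. *Let $J(\Omega')=\int_Dj_{\Omega'}(x,u_{\Omega'})\,dx$, with $j^\pm\in C^1(\overline D\times\mathbb R^N)$. Then (3.3) holds, and both $J_T$ and $J_L$ are given by*
$$(j_b-j_a)(x,u(x))+q\cdot\nabla v_J(x),\qquad v_J=-\psi[\partial_uj_a(\cdot,u)].$$

*Proof.* By (c), $\hat u_t\to u$ uniformly and $\|\hat u_t-u\|_{L^1}=O(t)$. A change of variables and Taylor's formula give
$$J(\Omega_t)-J(\Omega)=\int_{I_t}(j_b-j_a)(x,u)\,dx+t\int_D\big(j_a\operatorname{div}V+\partial_xj_a\cdot V+\partial_uj_a\cdot w_\xi\big)dx+o(t).$$
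Now use (3.4). The cutoff applied to $V$ has no effect on this formula. Indeed, for $V\in C_c^\infty(U,\mathbb R^d)$ we have $\dot u_V=eV$, and the terms containing $V$ add up to a divergence. ∎

The linearized pointwise constraint is expressed by
$$h_V=\partial_xg_a(x,e)\cdot V+X\cdot(\nabla\dot u_V-e\nabla V),\qquad h_\xi=h_V+X\cdot\nabla w[F_\xi].$$
The function $h_V$ is continuous on $D^*$, and $h_\xi$ is continuous off the centers and carriers.

PROPOSITION 3.6. *Suppose that the inclusions and layers of $\xi$ are admissible. Suppose also that $h_\xi$ is bounded above by a negative constant in a neighborhood of $\mathcal A$, off the carriers. Then $\Omega_t$ satisfies the pointwise constraint for all small $t$.*

*Proof.* For $V\in C_c^\infty(U,\mathbb R^d)$ we have $h_V=V\cdot\nabla[g_a(x,e(x))]$. This vanishes on $\mathcal A$, where $g_a(x,e(x))$ is maximal. The cutoff of $V$ made in section 3.4 therefore preserves the hypothesis, with a smaller neighborhood and constant.

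If $r$ is small enough, admissibility and Proposition 3.4(b) give the constraint in the balls. Outside the balls and layers, Proposition 3.4(d) gives
$$g_a\big(\Phi_t(x),\nabla\hat u_t\nabla\Phi_t^{-1}\big)=g_a(x,e)+th_\xi(x)+o(t).\tag{3.8}$$
For small $t$ this is negative near $\mathcal A$ by hypothesis. It is negative elsewhere because $g_a(x,e)$ stays away from zero there. In a layer of type (L1), the constraint follows from Proposition 3.4(a).

It remains to treat (L2) and (L3), for which $X=2m_ae$. Let $x$ lie in the layer. Let $x'$ be its projection onto $\{s=0\}$ along the axis of a cylinder containing it, so that $|x-x'|=O(t)$. We write $x'_+$ and $x'_-$ for traces from the layer and from $\{s<0\}$.

In case (L2), $\kappa_1=0$. Thus $\nabla\varphi_t=s\kappa_2\nabla s+O(t^2)$, and the first term is $O(t)$ and orthogonal to $e$. By (3.7),
$$g_b(x,\nabla\hat u_t)=g_a(x,e)+t\,(X\cdot\nabla\zeta_t)(x'_+)+o(t).$$
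Since $X$ is tangent to $\{s=0\}$, the two traces of $X\cdot\nabla\zeta_t$ agree.

In case (L3), the construction of Lemma 3.2 gives $\kappa_1=a/b-1$, $T=0$, and $\kappa_2=0$. Hence $\nabla\hat u_t=(a/b)e+t\nabla\zeta_t$, and
$$g_b(x,\nabla\hat u_t)=g_a(x,e)+t\,\frac ba\,(X\cdot\nabla\zeta_t)(x'_+)+o(t).$$
Now $X$ is normal to $\{s=0\}$. Continuity of the normal flux of $\hat u_t$ gives $b\,(X\cdot\nabla\zeta_t)(x'_+)=a\,(X\cdot\nabla\zeta_t)(x'_-)$.

Since $\varphi_t=0$ on $\{s<0\}$, Proposition 3.4(d) shows in both cases that
$$g_b(x,\nabla\hat u_t)=g_a(x,e)+th_\xi(x'_-)+o(t).$$
We conclude as for (3.8). ∎

### 3.6. Convexity.

An admissible pair $(s,\theta)$ also describes a *laminate*, made of many layers along the level sets of $s$, with density $\theta$. We shall show that finitely many laminates can be replaced by laminates with disjoint supports.

A continuous function $\chi$ on $\mathcal L\times\mathbb S^{d-1}$ is called a *majorant* if every point of $\mathcal L$ has an open neighborhood $O\subset\mathcal L$ carrying a smooth function $\sigma$, with $\nabla\sigma\ne0$ and $\nu=\nabla\sigma/|\nabla\sigma|$, such that
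$$\chi(x,n)\ge\max\big\{X\cdot\Pi_a(n)q(x,n),\ X\cdot\Pi_a(\nu(x))q(x,n)\big\}\quad\forall x\in O\cap\mathcal A,\ \forall n.\tag{3.9}$$
Majorants always exist, for instance
$$\chi(x,n)=\max_{|\nu|=1}X\cdot\Pi_a(\nu)q(x,n).\tag{3.10}$$

Fix a majorant. Let $\mathcal C$ be the convex cone generated by the following triples, whose last components are restricted to $\mathcal A$:

- $\big(J_S(V),\,G_S(V),\,h_V\big)$, for $V\in\mathcal S$;
- $\big(J_T(z,\omega),\,G_T(z,\omega),\,X\cdot\nabla w[q(z,\omega)\delta_z]\big)$, for admissible $(z,\omega)$;
- $\big(\int\theta J_L(x,n)dx,\ \int\theta G_L(x,n)dx,\ X\cdot\nabla w[\theta q(\cdot,n)]+\theta\chi(\cdot,n)\big)$, for admissible $(s,\theta)$.

We use the terminology of section 2 with $G_0=G(\Omega)$.

LEMMA 3.7. *If $\mathcal C$ contains an improving triple, then it contains one whose inclusions have distinct centers and whose laminates have pairwise disjoint supports.*

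*Proof.* The triple of an admissible inclusion depends continuously on its center, so coinciding centers can be moved apart.

The triple of a laminate is linear in $\theta$, and admissibility is preserved when the support shrinks. By a partition of unity, we may assume that each density is supported in a set $O$ as in (3.9). We treat the laminates one at a time. Suppose that $\theta_1,\dots,\theta_M$ already have disjoint supports, and let $\theta_0$ be the next density, supported in $O$. It suffices to make these $M+1$ supports disjoint, without enlarging any of them, while keeping the total triple improving.

Write $q_l=q(\cdot,n_l)$. On $O$, define
$$c_l=\chi(\cdot,n_l)-X\cdot\Pi_a(\nu)q_l,\qquad C_0=\theta_0c_0,\qquad C_1=\sum_{l=1}^M\theta_lc_l .$$
The functions $C_0,C_1$ are continuous, and nonnegative on $O\cap\mathcal A$. Given $\delta>0$, choose smooth functions $\tilde C_i$ on $O$ with $0<\tilde C_i-\max(C_i,0)<\delta$, and put
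$$\pi=\frac{\tilde C_0}{\tilde C_0+\tilde C_1}\in(0,1).$$
Choose $\varrho\in C_c^\infty(0,1)$ with $0\le\varrho\le1+\delta$ and $\int\varrho=1$. For $\tau\in[0,1]$, set
$$B_0(x,\tau)=\frac1\pi\,\varrho\Big(\frac\tau\pi\Big),\qquad B_1(x,\tau)=\frac1{1-\pi}\,\varrho\Big(\frac{\tau-\pi}{1-\pi}\Big),$$
and extend both functions periodically in $\tau$. They are smooth, have mean $1$ in $\tau$, and have disjoint supports. Consequently
$$C_0B_0+C_1B_1\le(1+\delta)(C_0+C_1+2\delta)\quad\text{on }(O\cap\mathcal A)\times\mathbb R.\tag{3.11}$$
Take $\eta\in C_c^\infty(O,[0,1])$ equal to $1$ near $\operatorname{supp}\theta_0$, and put $B=1-\eta+\eta B_1$. Inequality (3.11) remains true with $B$ in place of $B_1$. Indeed, where $\eta<1$ we have $C_0=0$, and $C_1B$ lies between $C_1$ and $C_1B_1$.

The new densities are
$$\theta_0^\varepsilon=\theta_0\,B_0(x,\sigma/\varepsilon),\qquad\theta_l^\varepsilon=\theta_l\,B(x,\sigma/\varepsilon)\quad(1\le l\le M),$$
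with $B=1$ outside $O$. Their supports are pairwise disjoint. Since $\nabla\sigma\ne0$, they converge weakly-$*$ to the old densities as $\varepsilon\to0$. Hence the first two components of the triple converge.

The field $\sum_l\theta_lq_l$ changes by $Q(x,\sigma/\varepsilon)$, where
$$Q(x,\tau)=(B_0-1)\theta_0q_0+(B-1)\sum_{l=1}^M\theta_lq_l .$$
This field is smooth, is supported in $\operatorname{supp}\eta$, and has zero mean in $\tau$. Its Fourier coefficients in $\tau$ have summable $C^3$ norms. Applying Lemma 3.3 term by term, we get
$$\nabla w[Q(\cdot,\sigma/\varepsilon)]=-\Pi_a(\nu)Q(\cdot,\sigma/\varepsilon)+O(\varepsilon)\quad\text{uniformly on }D^*.$$
The third component of the triple therefore changes by
$$C_0(B_0-1)+C_1(B-1)+O(\varepsilon).$$
On $\mathcal A\cap\operatorname{supp}\eta$, this is at most $\delta(C_0+C_1)+2\delta(1+\delta)+O(\varepsilon)$ by (3.11). On the rest of $\mathcal A$ it is $O(\varepsilon)$. Choosing first $\delta$ and then $\varepsilon$ small keeps the triple improving. ∎

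### 3.7. Optimality conditions.

To a measure $\lambda$ on $\mathcal A$ we associate the adjoint state $v\in\mathcal D'(D)^N$ defined by
$$\langle v,k\rangle=-\int X\cdot\nabla\psi[k]\,d\lambda .$$
It is the very weak solution of $-\operatorname{div}(a\nabla v)=\operatorname{div}(X\lambda)$. In $U\setminus\mathcal A$ it solves a homogeneous elliptic system with constant coefficients, so it is smooth there. Since $w[F]=\psi[\operatorname{div}F]$ for smooth $F$, we have
$$\int X\cdot\nabla w[F]\,d\lambda=\langle\nabla v,F\rangle\qquad\forall F\in C_c^\infty(U,\mathbb M).\tag{3.12}$$

THEOREM 3.8 (necessary optimality conditions). *Under the assumptions of sections 3.1–3.3, let $\Omega$ be $Per(\Omega)$-optimal for $(\mathscr P)$, and let $\chi$ be a majorant. Then there exist $\gamma\ge0$, $\mu\in K^+$, and a nonnegative Radon measure $\lambda$ on $\mathcal A$, not all zero, such that*
$$\langle\mu,G(\Omega)\rangle=0,\tag{3.13}$$
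$$\gamma J_S(V)+\langle\mu,G_S(V)\rangle+\int h_V\,d\lambda\ge0,\tag{3.14}$$
$$\gamma J_T(z,\omega)+\langle\mu,G_T(z,\omega)\rangle+q(z,\omega)\cdot\nabla v(z)\ge0,\tag{3.15}$$
$$\int\theta\big[\gamma J_L(x,n)+\langle\mu,G_L(x,n)\rangle\big]dx+\langle\nabla v,\theta q(\cdot,n)\rangle+\int\theta\chi(\cdot,n)\,d\lambda\ge0\tag{3.16}$$
*for all $V\in\mathcal S$, all admissible inclusions $(z,\omega)$, and all admissible pairs $(s,\theta)$. One can take $\gamma=1$ under the qualification condition*
$$\mathcal C\ \text{contains an interior triple}.\tag{CQ}$$

*Proof.* Suppose that $\mathcal C$ contains an improving triple $(\delta J,\delta G,h)$, and choose it as in Lemma 3.7. Replace each of its laminates $(s,\theta)$ by the layers
$$\big(s-\varepsilon(j+\tau_0),\ \varepsilon\theta\big),\qquad j\in\mathbb Z,$$
keeping the finitely many that have a nonempty carrier. Here $\tau_0\in[0,1)$ is chosen so that no carrier contains a center. Together with the field $V$ and the inclusions of the triple, these layers form a perturbation $\xi\in Per(\Omega)$, all of whose parts are admissible.

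The layers coming from $(s,\theta)$ carry the measure $\theta\,(1+\Theta(s/\varepsilon))$, where $\Theta=\sum_j\delta_{j+\tau_0}-1$. This measure tends weakly-$*$ to $\theta\,dx$ as $\varepsilon\to0$. Hence the derivatives $J'(\xi)$ and $G'(\xi)$ given by (3.3) tend to $\delta J$ and $\delta G$. Off the carriers, Lemma 3.3 shows that the contribution of these layers to $h_\xi$ is
$$X\cdot\nabla w[\theta q]+\theta\,X\cdot\Pi_a(n)q+O(\varepsilon).$$
Thus $h_\xi=h_0+O(\varepsilon)$, where $h_0$ is independent of $\varepsilon$ and continuous near $\mathcal A$. By (3.9), $h_0\le h<0$ on $\mathcal A$.

Fix $\varepsilon$ so small that Proposition 3.6 applies, $J'(\xi)<0$, and $G(\Omega)+G'(\xi)\in-\operatorname{Int}K$. For small $t>0$, the set $\Omega_t$ satisfies the pointwise constraint, and
$$G(\Omega_t)=(1-t)G(\Omega)+t\big(G(\Omega)+G'(\xi)+o(1)\big)\in-K.$$
Since also $J(\Omega_t)<J(\Omega)$, this contradicts optimality.

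Lemma 2.1 therefore applies. It gives (3.13) and the assertion about $\gamma$. Writing (2.1) for the three kinds of generators and using (3.12), we obtain (3.14)–(3.16). For (3.15), formula (3.12) is extended to $F=q\delta_z$ by mollification, which is legitimate because $z\notin\mathcal A$. ∎

*Remark* 1. Take $g^\pm\equiv-1$ and $\mathcal L=\emptyset$, and let $\mathcal O$ consist of the unit ball. Then $\mathcal A=\emptyset$, $v=0$, and all inclusions are admissible. Conditions (CQ) and (3.13)–(3.15) become those of [2, Theorem 3.2]. In this case balls with the same center can be merged by adding their weights. The proof then uses neither the state equation nor the additional smoothness, continuity, completeness, and scaling assumptions, and it reduces to the proof in [2].

*Remark* 2. Void phases and nonsmooth optimal interfaces are not covered. For general systems we do not claim that (3.10) is the best majorant. The choice of $\chi$ enters only (CQ) and the last term of (3.16).

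## 4. First example.

We consider the conduction model with a gradient bound or a flux bound. We take $\mathcal L=\mathcal T$ and assume that $\mathcal O$ contains all ellipsoids.

### 4.1. Problem statement.

Here
$$X=2m_ae,\qquad\Pi_a(\nu)Q=\frac{(Q\cdot\nu)\nu}a,\qquad p(x,n)=e+\Big(\frac ab-1\Big)(e\cdot n)n .$$
By (3.2), the smallest value allowed by (3.9) is
$$\chi(x,n)=X\cdot(e-p(x,n))=2m_a\Big(1-\frac ab\Big)(e\cdot n)^2.\tag{4.1}$$
This function is a majorant. To see this, note that $e\ne0$ near an active point. If $b>a$, take for $\sigma$ a local first integral of $e$ with nonzero gradient. Then $X\cdot\Pi_a(\nu)q=0\le\chi$. If $b<a$, take $\sigma=u$. Then
$$\chi-X\cdot\Pi_a(\nu)q=2m_a\Big(1-\frac ba\Big)\big(|e|^2-(e\cdot n)^2\big)\ge0 .$$

In addition to (3.3), we assume that
$$J(\Omega')-J(\Omega)=\int_I\Lambda_J(x,\nabla u_{\Omega'})\,dx+o(|I|),\qquad I=\Omega\triangle\Omega',\tag{4.2}$$
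as $|I|\to0$ with $I$ in any fixed compact subset of $\mathcal T$, and likewise for $G$. The functions $\Lambda_J,\Lambda_G$ are continuous, and affine in their second argument. By Proposition 3.4(a) and (b), $J_T$ and $J_L$ are then equal to $\Lambda_J(x,p)$, and similarly for $G$.

The difference $y=u_{\Omega'}-u$ equals $w[1_I(b-a)\nabla u_{\Omega'}]$. The energy estimate, Lemma 3.1(ii), and Nash's inequality give successively
$$\|\nabla y\|_{L^2}^2\le c|I|,\qquad\|y\|_{L^1}\le c|I|,\qquad\|y\|_{L^2}^2=o(|I|).\tag{4.3}$$
Taylor's formula and (3.4) now show that the functionals of Corollary 3.5 satisfy (4.2) whenever $\partial_u^2j^\pm$ is bounded. For them,
$$\Lambda_J(x,P)=(j_b-j_a)(x,u)+(b-a)P\cdot\nabla v_J .$$

### 4.2. Optimality conditions.

Given multipliers $(\gamma,\mu,\lambda)$, let $\mathcal R$ be the largest open subset of $\mathcal T$ on which $\nabla v$ is continuous and $\lambda$ has a continuous density $\ell$. It always contains $\mathcal T\setminus\mathcal A$, where $\ell=0$. For $x\in\mathcal R$, define
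$$H(x,P)=\gamma\Lambda_J(x,P)+\langle\mu,\Lambda_G(x,P)\rangle+(b-a)P\cdot\nabla v+\ell\,X\cdot(e-P),$$
$$\mathcal B(x)=\{P:(P-e)\cdot(bP-ae)\le0\},\qquad\mathcal B_{\rm ad}(x)=\{P\in\mathcal B(x):m_b|P|^2\le1\}.$$
The set $\mathcal B(x)$ is the ball with diameter $[e,(a/b)e]$, familiar from the theory of mixtures [16]. The layer fields $p(x,n)$ fill its boundary.

THEOREM 4.1. *Let the assumptions of this section hold.*

(i) *If $\Omega$ is $Per(\Omega)$-optimal, the multipliers of Theorem 3.8 for the majorant (4.1) satisfy*
$$H(x,P)\ge0\qquad\forall x\in\mathcal R,\ \forall P\in\mathcal B_{\rm ad}(x).\tag{4.4}$$

(ii) *Conversely, suppose that $\gamma=1$, $\mu\in K^+$, and a nonnegative measure $\lambda$ on $\mathcal A$ satisfy (3.13) and (4.4). Let $\Omega_j\in\mathscr E$ be feasible, with $I_j=\Omega\triangle\Omega_j$ contained in a fixed compact set $C\subset\mathcal R$ and $0<|I_j|\to0$. Then*
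$$\liminf_{j\to\infty}\frac{J(\Omega_j)-J(\Omega)}{|I_j|}\ge0 .$$

*Proof of* (i). In (3.16), take $s$ linear and let $\theta$ concentrate at $x$. This gives
$$H(x,P)\ge0\quad\text{if }P\in\partial\mathcal B(x)\text{ and }m_b|P|^2<1.\tag{4.5}$$
If $e(x)=0$, then $\mathcal B(x)=\{0\}$ and we are done. Otherwise let $P_0=e$ for a gradient bound and $P_0=(a/b)e$ for a flux bound, so that $m_b|P_0|^2=m_a|e|^2\le1$. Pairs of type (L2) or (L3) give $H(x,P_0)\ge0$.

The point $P_0$ is either the farthest or the nearest point of $\mathcal B(x)$ from the origin. If it is the farthest, (4.5) covers all other points of $\partial\mathcal B(x)$. Since $H$ is affine in $P$, (4.4) follows.

Suppose that $P_0$ is the nearest point. This means a gradient bound with $b<a$ or a flux bound with $b>a$. In both cases
$$m_b=m_a\max(1,b/a)^2.\tag{4.6}$$
If $x\in\mathcal A$, then $\mathcal B_{\rm ad}(x)=\{P_0\}$ and we are done. If $x\notin\mathcal A$, the points $P\in\operatorname{Int}\mathcal B(x)$ with $m_b|P|^2<1$ are dense in $\mathcal B_{\rm ad}(x)$. By (3.15), it suffices to realize each such point as $p(x,\omega)$ for an admissible ellipsoid $\omega$.

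The field inside an ellipsoid is the constant vector $p$ solving $p+(b/a-1)Tp=e$, where $T$ is the depolarization matrix [15]. This matrix has the axes of the ellipsoid as eigenvectors. If the semi-axes are $\tau_i^{-1/2}$, its eigenvalues are
$$T_i=\frac12\int_0^\infty\frac{\tau_i}{1+\tau_is}\prod_j(1+\tau_js)^{-1/2}\,ds .$$
On the closed simplex $\sum\tau_i=1$, the integrands are dominated by $(1+s)^{-3/2}$. The formula thus defines a continuous self-map of the simplex that sends each face into itself. Such a map has degree one and is onto. Hence every positive definite $T$ of trace one occurs, as is classical.

Put $Q=(e-P)/(b/a-1)$. Then
$$(P-e)\cdot(bP-ae)=-\frac{(b-a)^2}a\,Q\cdot(P-Q),$$
so $Q$ lies in the open ball with diameter $[0,P]$. The linear map $T\mapsto TP$ sends the convex hull of the matrices $n\otimes n$ onto the closure of this ball. It therefore sends the relative interior of that hull onto the open ball. Hence $Q=TP$ for some positive definite $T$ of trace one, and $P$ is the field inside an ellipsoid.

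The exterior field is harmonic and tends to $e$ at infinity. Its trace on the ellipsoid is $P+(b/a-1)(P\cdot n)n$, where $n$ is the normal, and this trace has norm at most $\max(1,b/a)|P|$. By the maximum principle and (4.6),
$$m_a|e+\nabla Z|^2\le\max\big(m_b|P|^2,\,m_a|e|^2\big)<1\quad\text{outside }\omega .$$
So the ellipsoid is admissible.

*Proof of* (ii). Write $E_j=\nabla u_{\Omega_j}$, $y_j=u_{\Omega_j}-u$, and $\vartheta_j=|I_j|^{-1}1_{I_j}dx$. By (4.3), $\int|E_j|^2d\vartheta_j\le c$. Along a subsequence realizing the lower limit, we may assume that $\vartheta_j\rightharpoonup\vartheta$ and $E_j\vartheta_j\rightharpoonup P\vartheta$, with $P\in L^2(\vartheta)^d$.

Test the equation $-\operatorname{div}(\alpha_{\Omega_j}\nabla y_j)=\operatorname{div}(1_{I_j}(b-a)e)$ with $\phi y_j$, where $\phi\ge0$ is smooth. The terms containing $\nabla\phi$ are $o(|I_j|)$ by (4.3). Dropping the nonnegative integral over $D\setminus I_j$, we get
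$$\limsup_j\int\phi\,(E_j-e)\cdot(bE_j-ae)\,d\vartheta_j\le0 .$$
Feasibility gives $\int\phi\,(m_b|E_j|^2-1)\,d\vartheta_j\le0$. Both integrands are convex quadratic functions of $E_j$. Bound each from below by its tangent at a continuous field, pass to the limit, and let that field tend to $P$ in $L^2(\vartheta)$. Since $\phi$ is arbitrary, we obtain $P(x)\in\mathcal B_{\rm ad}(x)$ for $\vartheta$-a.e. $x$.

The measure $\lambda$ has a bounded density near $C$, and $E_j$ is continuous on $D^*\setminus C$. Hence, for $\lambda$-a.e. point outside $I_j$,
$$X\cdot\nabla y_j\le m_a|E_j|^2-m_a|e|^2\le0 .$$
Both sides of (3.12) are continuous for the $L^2$ norm of fields $F$ supported near $C$. For the left-hand side this follows from the energy estimate near $C$ and from Lemma 3.1(ii) elsewhere. We may therefore take $F=1_{I_j}(b-a)E_j$, which yields
$$0\ge\int_{\mathcal A\setminus I_j}X\cdot\nabla y_j\,d\lambda=\int_{I_j}\big[(b-a)E_j\cdot\nabla v+\ell X\cdot(e-E_j)\big]dx .$$
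Moreover $\langle\mu,G(\Omega_j)-G(\Omega)\rangle\le0$ by (3.13). Combining these two inequalities with (4.2), we arrive at
$$\frac{J(\Omega_j)-J(\Omega)}{|I_j|}\ge\int H(x,E_j)\,d\vartheta_j+o(1)\longrightarrow\int H(x,P)\,d\vartheta\ge0 .\qquad∎$$

*Remark* 3. Without constraints, $\mathcal B_{\rm ad}=\mathcal B$, and minimizing $H$ over this ball gives the known Weierstrass inequality; see [8, 21]. The pointwise bound has two effects on it. It truncates the ball, even where the bound is inactive. It also adds, besides the adjoint term, the local term $\ell X\cdot(e-P)$ on the active set.

## 5. Second example.

We show that the restriction to admissible inclusions in (3.15) cannot be removed. Consider the conduction model with $a=\alpha^+>b=\alpha^-$, $f=0$, and $u_0=e\cdot x$ for a constant vector $e\neq0$. Take $\Omega=\mathcal T=\mathcal L=D$, $\mathcal S=\{0\}$, and the trivial constraint $G\equiv-1\in-\mathbb R_+$. We impose $|\nabla u_{\Omega'}|\le M$, where
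$$|e|<M<\kappa|e|,\qquad\kappa=\frac{da}{(d-1)a+b}<\frac ab .$$
The field inside a ball is $\kappa e$, so no ball is admissible. Let
$$J(\Omega')=\int_D\alpha_{\Omega'}|\nabla u_{\Omega'}|^2dx+c_0|D\setminus\Omega'| .$$
Testing both state equations with $u_{\Omega'}-u$ gives the exact identity
$$J(\Omega')-J(D)=\int_{D\setminus\Omega'}\big(c_0-(a-b)\,e\cdot\nabla u_{\Omega'}\big)dx.\tag{5.1}$$
Thus (4.2) holds, and (3.3) follows from Proposition 3.4.

Both constraints are strictly inactive at $\Omega=D$. Hence (CQ) holds, $\mu=0$, and $\lambda=0$. Since $Me/|e|\in\mathcal B_{\rm ad}$, condition (4.4) reads
$$c_0\ge(a-b)M|e|.\tag{5.2}$$
Conversely, (5.1) shows that (5.2) makes $D$ a global minimizer. In this example our condition is therefore equivalent to global optimality.

Now take $c_0=(a-b)M|e|$. At every point of this global minimizer, the topological derivative for balls equals
$$(a-b)|e|\,(M-\kappa|e|)<0 .$$
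All constraint multipliers vanish by complementarity. So the inequality for balls in [2, Theorem 3.2] is false for problems of the form $(\mathscr P)$.

## 6. Third example.

Let $N=d\in\{2,3\}$, let $\alpha^\pm$ be elasticity tensors, and let $u_0=0$. We minimize the volume $|\Omega'|$ under a compliance bound and a von Mises bound in each phase:
$$G(\Omega')=\int_Df\cdot u_{\Omega'}\,dx-M\le0,\qquad g^\pm(x,P)=\sigma_{\rm vM}(\alpha^\pm P)^2-(\bar\sigma^\pm)^2 .$$
Here $\sigma_{\rm vM}^2$ is the von Mises quadratic form and $\bar\sigma^\pm>0$. Take $\mathcal T=\mathcal L=U$.

Corollary 3.5 gives (3.3) for both functionals, with $v_J=0$ and $v_G=-u$. Theorem 3.8 therefore applies to every local minimizer whose interface is as in section 3.1, with no further hypothesis. Let $\epsilon=-1$ in $\Omega$ and $\epsilon=1$ in $D\setminus\overline\Omega$. There exist $\gamma,\mu\ge0$ and a nonnegative measure $\lambda$ on the set where the stress bound is attained, not all zero, such that (3.13) and (3.14) hold and
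$$\gamma\,\epsilon(z)+q(z,\omega)\cdot\big(\nabla v(z)-\mu\nabla u(z)\big)\ge0$$
for every inclusion whose concentrated stress stays uniformly below the bounds. With $\chi$ given by (3.10), the same multipliers satisfy
$$\int\theta\,\big(\gamma\epsilon-\mu\,q(x,n)\cdot\nabla u\big)dx+\langle\nabla v,\theta q(\cdot,n)\rangle+\int\theta\chi(\cdot,n)\,d\lambda\ge0$$
for every pair $(s,\theta)$ whose layer stress is strictly below the bound of the inserted phase. This includes layers that cross fully stressed regions.
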